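# Near-Minimax Dynamic Regret for Online Submodular Maximization over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a logarithmic factor, the cost of intermittent one-way communication in multi-agent online submodular maximization. For $N$ agents on $B$-strongly connected digraphs, the POSMA algorithm attains the ratio $(1-e^{-\bar c})/\bar c$, where $\bar c$ bounds the curvature. Its regret bound multiplies $\sqrt{T(1+C_T)}$ by at least $N^{NB/2}$, where $C_T$ is the variation of the comparator. We give an algorithm that attains the optimal ratio $1-\bar c/e$ with dynamic regret
$$O\Big(\sqrt{NT(N+C_T)\log n}+\bar c\,NB\,(N+C_T)\log n\Big),$$
where $n$ is the total number of actions. The square-root term does not depend on the network, and the network term does not depend on the horizon. Each agent keeps at most two past marginal gain oracles. If oracles expire after their round, the network term grows by a factor $N$ and the first term is unchanged. We also prove lower bounds that match the displayed rate in $N$, $B$, $T$, $C_T$ and $\bar c$ simultaneously, once the network term is capped at $\bar cNT$. The network term is necessary even for POSMA's weaker ratio and with unlimited computation and bandwidth.

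## 1 Introduction

In target tracking, sensing and task assignment, each agent chooses one action and the team receives a utility with diminishing returns. For a known monotone submodular utility, the greedy algorithm attains the ratio $1/2$ (Fisher et al., 1978) and continuous greedy attains $1-1/e$ (Calinescu et al., 2011). With curvature $c$, the optimal ratio for polynomially many value queries is $1-c/e$ (Sviridenko et al., 2017).

In the online problem, the utility changes every round and each agent observes only the marginal gains of its own actions. OSG tracks a moving optimum at the greedy ratio, with agents deciding in sequence (Xu et al., 2023). On a fixed connected undirected graph, MA-OSMA attains $(1-e^{-c})/c$ (Zhang et al., 2025a) and MA-SPL attains $1-c/e$ (Zhang et al., 2025b). Both regret bounds divide $\sqrt{T(1+C_T)}$ by the square root of a spectral gap. Du et al. (2026) bound static $(1-1/e)$-regret on such graphs.

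Less is known for directed or changing networks. DOG and DOG-IU allow communication delays under bandit feedback, with static regret at the ratio $1/(1+c)$ (Xu & Tzoumas, 2026; Sharma et al., 2026a). O-DOG bounds tracking regret at that ratio when all actions can be relayed to all agents within each round (Sharma et al., 2026b). The closest work is POSMA (Anonymous, 2026), whose model we adopt. It uses Push–Sum (Nedić & Olshevsky, 2015) and has dynamic $\frac{1-e^{-\bar c}}{\bar c}$-regret
$$O\left(\sqrt{\frac{T(1+C_T)}{\lambda(1-\lambda)}}\right),\qquad \lambda=(1-N^{-NB})^{1/B}.\tag{1}$$
Since $1-\lambda\le N^{-NB}$, the network factor is at least $N^{NB/2}$. It exceeds $10^{39}$ for the values $N=20$ and $B=3$ simulated in that paper.

Finding the correct dependence on the network raises two difficulties. **(1) Stale policies.** Relaying policies instead of averaging them delivers each one within $NB$ rounds. However, feedback delayed by $H$ rounds costs a multiplicative factor $\sqrt H$ in general online learning (Weinberger & Ordentlich, 2002). To avoid this factor, the agents must react to new utilities immediately, without knowing how the others are reacting. **(2) Dense interactions.** One agent can affect the marginal gains of all the others. Euclidean smoothness constants therefore grow with the team and do not give the optimal dependence on $N$.

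Our contributions are the following.

- We propose **Flooded-Anchor Surrogate Mirror Ascent (FASMA)**. Its regret has the usual centralized form $O((N+C_T)\log n/\eta+\eta NT)$, and connectivity only restricts the range of the step size $\eta$. The general bound holds for every digraph sequence, with an explicit charge for outages (Theorem 1).
- We show that a Poissonized surrogate gradient is Lipschitz in Hellinger distance, with constant $O(\bar c)$ independent of $N$ and $n$ (Lemma 5). This lets negative terms in the mirror ascent analysis cancel the error from stale policies.
- We prove lower bounds for all algorithms (Theorem 2) and obtain the minimax regret up to a factor $O(\log n)$ (Corollary 2).

The ratio $1-c/e$ itself is not new. The new results are the additive network cost and its optimality. To our knowledge, a network-independent leading term at this ratio was not known in this model even for fixed undirected graphs.

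## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

**Notations.** There are $N\ge2$ agents with disjoint nonempty action sets $\mathcal V_i$. Let $\mathcal V=\bigcup_i\mathcal V_i$, $n_i=|\mathcal V_i|$ and $n=|\mathcal V|$. Let $\mathcal X_i$ be the probability simplex on $\mathcal V_i$, and let $\mathcal X=\prod_i\mathcal X_i$. On a vector, a subscript $i$ selects the entries in $\mathcal V_i$, and a subscript $a$ or $b$ selects one entry. Throughout,
$$\delta=1/n,\qquad \Lambda=\ln(n+1)>1,\qquad \kappa=1-1/e.$$

**Time-varying digraphs.** In round $t$, agent $j$ can send a message to agent $i$ if $(j,i)\in\mathcal E_t$. The sequence is *$B$-strongly connected* if the union of any $B$ consecutive graphs is strongly connected. An interval of rounds is *complete* if every agent reaches every other agent along a path whose edges are present in strictly increasing rounds of that interval.

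**Submodularity and curvature.** Write $f(a\mid S)=f(S\cup\{a\})-f(S)$, which is zero if $a\in S$. Each $f_t:2^{\mathcal V}\to\mathbb R_+$ is normalized, monotone and submodular. That is, $f_t(\emptyset)=0$, and $f_t(a\mid S)$ is nonnegative and nonincreasing in $S$. Its curvature $c_t$ is the least $c\in[0,1]$ such that $f_t(a\mid\mathcal V\setminus\{a\})\ge(1-c)f_t(\{a\})$ for all $a$.

### 2.2 Problem Formulation

In round $t$, each agent $i$ executes an action $a_{t,i}\in\mathcal V_i$, and the team earns $f_t(A_t)$ with $A_t=\{a_{t,1},\dots,a_{t,N}\}$. Agent $i$ then receives an oracle returning $f_t(a\mid S)$ for $a\in\mathcal V_i$ and $S\subseteq\mathcal V$. Finally, messages travel one hop along $\mathcal E_t$.

We treat two forms of oracle access. A *retained* oracle can still be queried in later rounds. An *expiring* oracle can be queried only in its own round, which is all that POSMA uses. Set $\nu=1$ in the first case and $\nu=N$ in the second.

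**Dynamic regret.** A comparator is any sequence $U=(U_1,\dots,U_T)$ with $|U_t\cap\mathcal V_i|\le1$ for all $t$ and $i$. Define
$$\mathrm{Reg}(T;U)=\sum_{t=1}^T\Big(1-\frac{c_t}{e}\Big)f_t(U_t)-\sum_{t=1}^Tf_t(A_t),\qquad C_T=\sum_{t=1}^{T-1}|U_{t+1}\,\triangle\,U_t|.\tag{2}$$
Anonymous (2026) bounds
$$\mathrm{Reg}_\alpha(T)=\alpha\sum_tf_t(A_t^*)-\sum_tf_t(A_t),\qquad \alpha=\frac{1-e^{-\bar c}}{\bar c},$$
where $A_t^*$ is optimal in round $t$ and $c_t\le\bar c$. The function $c\mapsto\int_0^1e^{-cs}\,ds$ is convex and agrees with $1-c/e$ at $c=0$ and $c=1$. Hence $\alpha\le1-\bar c/e$ and $\mathrm{Reg}_\alpha(T)\le\mathrm{Reg}(T;A^*)$. All our upper bounds therefore apply to $\mathrm{Reg}_\alpha(T)$.

### 2.3 Poisson Extension, Surrogate Gradient, and Bregman Divergence

**Definition 1 (Poisson extension).** Following Sviridenko et al. (2017), split $f_t$ into a modular part and a remainder:
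$$\ell_{t,a}=f_t(a\mid\mathcal V\setminus\{a\}),\qquad h_t(S)=f_t(S)-\sum_{a\in S}\ell_{t,a}.$$
For $x\in\mathbb R_+^{\mathcal V}$, let $R(x)$ contain each $a$ independently with probability $1-e^{-x_a}$. Set $P_t(x)=\mathbb E\,h_t(R(x))$.

**Definition 2 (Surrogate gradient).** Let
$$v_t(x)=\ell_t+\int_0^1e^{z-1}\nabla P_t(zx)\,dz.\tag{3}$$
To estimate it, draw $z\in[0,1]$ with density $e^{z-1}/\kappa$ and set
$$[\tilde v_t(x)]_a=\ell_{t,a}+\kappa\,h_t(a\mid R(zx)).\tag{4}$$
Agent $i$ can compute its entries of (4) with $2n_i$ queries. The weight $e^{z-1}$ comes from non-oblivious local search (Filmus & Ward, 2014; Zhang et al., 2022). Formula (3) is a Poisson version of the surrogate used by MA-SPL.

**Definition 3 (Bregman divergence and Hellinger distance).** For $p,q$ both in $\mathcal X_i$ or both in $\mathcal X$, let
$$\mathcal D(p,q)=\sum_a(p_a+\delta)\ln\frac{p_a+\delta}{q_a+\delta},\qquad d(p,q)=\big\|\sqrt{p+\delta}-\sqrt{q+\delta}\big\|_2,$$
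where shifts and square roots act entrywise. Then $d$ is a metric, and $\mathcal D$ is the Bregman divergence of the shifted entropy $\sum_a(p_a+\delta)\ln(p_a+\delta)$. Shifting the entropy is a known device for moving comparators (Buchbinder et al., 2012).

## 3 Flooded-Anchor Surrogate Mirror Ascent Algorithm

Divide the horizon into blocks $I_1,\dots,I_K$ of $H$ rounds each, where the last block may be shorter. Agent $i$ maintains an *anchor* $y_{k,i}$, updated once per block, and a *policy* $x_{t,i}$, updated every round.

The anchor $y_{k-1}$ is flooded during block $k-1$. During block $k$, all agents evaluate their gradients at this common point. The resulting error is measured at a single random round $\tau_k\in I_k$. The policy $x_{\tau_k}$ is flooded during block $k+1$, and a correction $r_k$ then enters the anchor update.

**Corrections.** For $2\le k\le K-2$, abbreviate $\tau=\tau_k$, $x=x_{\tau}$ and $y=y_{k-1}$. Agent $i$ forms
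$$r_{k,i}=\sum_{s=1}^H\big[\hat v^{(s)}-\tilde v^{(s)}_\tau(y)\big]_i\tag{5}$$
from independent samples. Here $\hat v^{(s)}$ estimates $v_\tau(x)$ as follows.

- *Retained oracles.* Once $x$ has arrived, compute $\hat v^{(s)}=\tilde v_\tau(x)$.
- *Expiring oracles.* In round $\tau$, draw $z$ as in (4) and independent counts $\xi_b\sim\mathrm{Poisson}(z(y_b+\delta))$ for $b\in\mathcal V$. Store them together with $h_\tau(a\mid\operatorname{supp}\xi)$ for $a\in\mathcal V_i$. Once $x$ has arrived, set
$$\hat v^{(s)}_a=\ell_{\tau,a}+\kappa\,h_\tau(a\mid\operatorname{supp}\xi)\min\{W,2e\},\qquad W=e^z\prod_b\Big(\frac{x_b}{y_b+\delta}\Big)^{\xi_b},\tag{6}$$
with $0^0=1$.

In both cases, the samples $\tilde v^{(s)}_\tau(y)$ are computed in round $\tau$. For all other $k$, set $r_k=0$.

---

**Algorithm 1** FASMA, as run by agent $i$

**Input:** horizon $T$, block length $H$, step size $\eta$.

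**Initialize:** $y_{1,i}$ is uniform on $\mathcal V_i$.

**For** $k=1,\dots,K$:

1. Form a packet containing $y_{k,i}$ and, if $k\ge2$, $x_{\tau_{k-1},i}$. If $k<K$, agent 1 draws $\tau_{k+1}$ uniformly from $I_{k+1}$ and adds it to its packet.
2. Set $x_{t,i}=y_{k,i}$ for the first round $t$ of $I_k$. **For** $t\in I_k$:
   - Execute $a_{t,i}\sim x_{t,i}$ and compute $g_{t,i}=[\tilde v_t(y_{k-1})]_i$.
   - Send all known packets of block $k$ to the out-neighbors.
   - Compute
$$x^+_{t,i}=\arg\max_{p\in\mathcal X_i}\Big\{\eta\langle g_{t,i},p\rangle-\tfrac14\mathcal D(p,x_{t,i})-\tfrac1{4H}\mathcal D(p,y_{k,i})\Big\},\tag{7}$$
   and set $x_{t+1,i}=x^+_{t,i}$ if $t+1\in I_k$.
3. Compute $r_{k-1,i}$ and update
$$y_{k+1,i}=\arg\max_{p\in\mathcal X_i}\Big\{\eta\Big\langle\sum_{t\in I_k}g_{t,i}+r_{k-1,i},\,p\Big\rangle-\mathcal D(p,y_{k,i})\Big\}.\tag{8}$$

A missing anchor or policy, including $y_0$, is replaced by the uniform distribution. A missing $\tau_k$ is replaced by the first round of $I_k$. Every draw uses fresh randomness.

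---

**Remark 1 (Communication and computation).** A message contains at most $2n$ real numbers, the packet labels, and one round index. Out-degrees and shared randomness are not needed. Agent $i$ makes at most $4n_i$ queries per round on average. In the retained version it holds at most two past oracles, each for at most $2H$ rounds. The solutions of (7) and (8) have the form $p_a=\max\{\mu\omega_a-\delta,0\}$ with explicit weights $\omega_a$, and $\mu$ is found by sorting.

**Remark 2 (Relation to earlier methods).** A regularized inner loop followed by an outer proximal step is the structure of variance-reduced mirror-prox for matrix games (Nemirovski, 2004; Carmon et al., 2019), which has also been analyzed in local norms (Carmon et al., 2020). We adapt it to adversarial objectives, moving comparators and delayed outer information. Propagating each owner's entries without averaging appears in Rezazadeh & Kia (2023) and Du et al. (2026). Guesses for delayed feedback are used by Hsieh et al. (2022) and Sharma et al. (2026a), whose bounds depend on the error of the guesses. Here the last term of (7) is what allows that error to be cancelled.

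## 4 Regret Guarantees

We use two assumptions. Up to scaling, both are also made by Anonymous (2026).

**Assumption 1 (Objectives).** For all $t$ and $a$, we have $f_t(\{a\})\le1$ and $c_t\le\bar c\in(0,1]$.

**Assumption 2 (Oblivious environment).** The objectives, graphs and comparator do not depend on the algorithm's randomness.

**Theorem 1 (Proof in Appendix B).** Suppose that Assumptions 1 and 2 hold. Fix any digraph sequence and any integer $H\ge1$. Let $M$ be the number of blocks among $I_1,\dots,I_{K-1}$ that are not complete. If $0<\eta\le1/(250\,\nu\bar cH)$, then FASMA satisfies, for every comparator $U$,
$$\mathbb E[\mathrm{Reg}(T;U)]\le\frac{(2N+5C_T)\Lambda}{\eta}+251\,\eta NT+10\,\bar cNH\,(3+2M).\tag{9}$$

**Remark 3.** In Theorem 1 of Anonymous (2026), the coefficient of $\eta T$ contains the factor $1/(1-\lambda)\ge N^{NB}$. In (9) this coefficient is $251N$ on every network. When $M=0$, the last term of (9) is at most $N/(8\eta)$, so the network only restricts the step size.

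**Corollary 1 (Proof in Appendix D).** Suppose in addition that the graphs are $B$-strongly connected. For $C\ge0$, choose
$$H=(N-1)B,\qquad \eta=\min\left\{\sqrt{\frac{(2N+5C)\Lambda}{251NT}},\ \frac1{250\,\nu\bar cH}\right\}.$$
Then every comparator with $C_T\le C$ satisfies
$$\mathbb E[\mathrm{Reg}(T;U)]\le71\sqrt{NT(N+C)\Lambda}+1280\,\nu\bar c\,NB\,(N+C)\Lambda.\tag{10}$$

**Remark 4.** For fixed $N$, $n$ and $C$, the bound (10) remains $O(\sqrt T)$ even when $B$ is of order $\sqrt T$. The bound (1) is already of order at least $T$ when $B\ge\ln T/(N\ln N)$. On a fixed strongly connected digraph, $H$ can be taken equal to the diameter, which then replaces $NB$ in (10). In particular, the spectral gap in the bound for MA-SPL disappears from the leading term.

We next show that both terms of (10) are needed. The lower bounds allow unlimited computation, queries and message sizes. They also allow retained oracles, shared randomness, and advance knowledge of the graphs.

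**Theorem 2 (Proof in Appendix C).** Let $N\ge180$ and $n_i\ge99$ for all $i$. Let $B,T\ge1$, $\bar c\in(0,1]$ and $0\le C\le NT$. There is a $B$-strongly connected digraph sequence on which the following hold for every algorithm.

(a) There are objectives satisfying Assumption 1, and per-round optimal sets $A_t^*$ with $C_T\le C$, such that
$$\mathbb E[\mathrm{Reg}(T;A^*)]\ge\mathbb E[\mathrm{Reg}_\alpha(T)]\ge10^{-5}\,\bar c\,\min\{NB(N+C),\,NT\}.$$

(b) There are objectives satisfying Assumption 1, and a comparator with $C_T\le C$, such that
$$\mathbb E[\mathrm{Reg}(T;U)]\ge\tfrac19\sqrt{NT(N+C)}.$$

Part (b) is the standard lower bound for tracking experts and is included for completeness.

**Corollary 2 (Proof in Appendix D).** For the parameters of Theorem 2, let $\mathfrak R^*$ be the minimax expected regret (2). The maximum is over $B$-strongly connected sequences, objectives satisfying Assumption 1, and comparators with $C_T\le C$. Then
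$$\Omega(\mathfrak R)\le\mathfrak R^*\le O(\mathfrak R\log n),\qquad \mathfrak R=\sqrt{NT(N+C)}+\bar c\min\{NB(N+C),\,NT\},$$
with absolute constants, under either form of oracle access.

**Remark 5 (Scope).** Fix $N$, the action sets and $\bar c$ as in Theorem 2. By (10) and Theorem 2(a), worst-case regret $o(T)$ is achievable if and only if $B(1+C)=o(T)$. This holds for both $\mathrm{Reg}$ and $\mathrm{Reg}_\alpha$. The square-root term, however, is shown to be necessary only for the stronger regret (2). With expiring oracles, the upper bound in Corollary 2 uses exponentially many queries, and the efficient guarantee is (10) with $\nu=N$.

## 5 Conclusion

On time-varying directed networks, agents can attain the ratio $1-\bar c/e$ at the centralized square-root rate, plus an additive cost $O(\bar cNB(N+C_T)\log n)$. This cost is unavoidable up to the logarithm until it reaches $\bar cNT$. We have not optimized constants or run simulations, and our step size uses a bound on $C_T$, as POSMA's does. It remains open whether the extra factor $N$ for expiring oracles can be removed with polynomially many queries.

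## A Useful Lemmas

The lemmas in this section are standard or are close variants of known facts. We drop the index $t$ when it is fixed.

**Lemma 1 (Decomposition).** The function $h$ is normalized, monotone and submodular, with $h(a\mid S)\le c$ and $h(S)\le cf(S)$. Moreover,
$$\partial_aP(x)=\mathbb E\,h(a\mid R(x))\in[0,c],\qquad \partial_a\partial_bP(x)\in[-c,0].$$
The estimator (4) is unbiased. Both $v_a(x)$ and $\tilde v_a(x)$ lie in $[\ell_a,\ell_a+\kappa c]\cap[0,1]$.

*Proof.* Subtracting a modular function preserves submodularity. For $a\notin S$,
$$h(a\mid S)=f(a\mid S)-\ell_a\in[0,\,f(\{a\})-\ell_a]\subseteq[0,c].$$
This also gives $\ell_a+h(a\mid S)\le1$. Since $\sum_{a\in S}\ell_a\ge(1-c)\sum_{a\in S}f(\{a\})\ge(1-c)f(S)$, we have $h(S)\le cf(S)$.

For any set function $\varphi$, direct differentiation gives
$$\partial_b\,\mathbb E\,\varphi(R(x))=\mathbb E[\varphi(R(x)\cup\{b\})-\varphi(R(x))].$$
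Applying this to $h$ and then to $h(a\mid\cdot)$ gives the two derivative statements. The remaining claims follow from (3) and (4). □

**Lemma 2 (Surrogate inequality; compare Zhang et al., 2025b, Theorem 3).** Let $x\in\mathcal X$, and let $A$ consist of independent draws $a_i\sim x_i$. For every $U\subseteq\mathcal V$,
$$(1-c/e)f(U)-\mathbb E f(A)\le\langle v(x),\mathbf 1_U-x\rangle.$$

*Proof.* Submodularity and monotonicity give $\langle\nabla P(zx),\mathbf 1_U\rangle\ge h(U)-P(zx)$. Therefore
$$\int_0^1e^{z-1}\langle\nabla P(zx),\mathbf 1_U-x\rangle\,dz\ge\kappa h(U)-\int_0^1\frac{d}{dz}\big[e^{z-1}P(zx)\big]dz=\kappa h(U)-P(x).$$
For any $S\subseteq\mathcal V\setminus\mathcal V_i$,
$$\mathbb E\,h\big(S\cup(R(x)\cap\mathcal V_i)\big)\le h(S)+\sum_{a\in\mathcal V_i}(1-e^{-x_a})h(a\mid S)\le\mathbb E\,h(S\cup\{a_i\}).$$
Replacing the independent sets $R(x)\cap\mathcal V_i$ by $\{a_i\}$ one at a time shows that $P(x)\le\mathbb E\,h(A)$. Adding the modular part yields
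$$\langle v(x),\mathbf 1_U-x\rangle\ge f(U)-h(U)/e-\mathbb Ef(A).$$
Finally, $h(U)\le cf(U)$ by Lemma 1. □

**Lemma 3 (Shifted entropy).** Let $p,q\in\mathcal X_i$.

(a) $\max\{d^2(p,q),\frac14\|p-q\|_1^2\}\le\mathcal D(p,q)\le2\Lambda$, and $d^2(p,q)\le2$.

(b) For vertices $u,u'$ of $\mathcal X_i$, $\mathcal D(u',q)-\mathcal D(u,q)\le\Lambda$.

(c) Let $p_j\in\mathcal X_i$ and $\lambda_j>0$. If $p^+$ maximizes $\langle g,\cdot\rangle-\sum_j\lambda_j\mathcal D(\cdot,p_j)$ over $\mathcal X_i$, then
$$\langle g,q-p^+\rangle\le\sum_j\lambda_j\big[\mathcal D(q,p_j)-\mathcal D(q,p^+)-\mathcal D(p^+,p_j)\big].$$

(d) For $x,x'\in\mathcal X$ and $g\in\mathbb R^{\mathcal V}$,
$$\langle g,x'-x\rangle\le25\sum_a(x_a+\delta)g_a^2+\big(\tfrac1{25}+\|g\|_\infty\big)d^2(x,x').$$

*Proof.* (a) The vectors $p+\delta$ and $q+\delta$ have the same mass $1+n_i/n\le2$. The inequality $\ln s\ge2(1-s^{-1/2})$ gives $\mathcal D\ge d^2$. Pinsker's inequality for the normalized vectors gives $\mathcal D\ge\frac14\|p-q\|_1^2$. Each ratio $(p_a+\delta)/(q_a+\delta)$ is at most $n+1$, so $\mathcal D\le2\Lambda$. Also $d^2\le\|p-q\|_1\le2$.

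(b) If $u$ and $u'$ select $a$ and $a'$, the difference equals $\ln\frac{q_a+\delta}{q_{a'}+\delta}\le\Lambda$.

(c) This is first-order optimality combined with the three-point identity for Bregman divergences (Chen & Teboulle, 1993).

(d) Let $w=\sqrt{x'+\delta}-\sqrt{x+\delta}$. Then $x'_a-x_a=2\sqrt{x_a+\delta}\,w_a+w_a^2$. Multiply by $g_a$, apply $2st\le25s^2+t^2/25$ to the first term, and sum over $a$. □

**Lemma 4 (Flooding; see Kuhn et al., 2010).** Under $B$-strong connectivity, every interval of $(N-1)B$ rounds is complete.

*Proof.* Fix a source. If some agent has not yet been reached, then an edge leaves the reached set during the next $B$ rounds. The reached set thus grows every $B$ rounds until it contains all agents. □

## B Proof of Theorem 1

We first bound the sensitivity of the surrogate gradient and the error of the corrections. We then prove a pathwise inequality whose negative terms absorb these errors.

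Complete each $U_t$ to one action per agent as follows. If $U_t\cap\mathcal V_i=\emptyset$, repeat agent $i$'s action from the previous completed set, choosing arbitrarily at $t=1$. Let $u_t\in\mathcal X$ be the resulting indicator vector, and set $u_{T+1}=u_T$. Completion does not decrease $f_t$. Each change of action corresponds to an element of $U_{t+1}\setminus U_t$, so there are at most $C_T$ changes in total.

Call block $k$ *good* if $2\le k\le K-2$ and both $I_{k-1}$ and $I_{k+1}$ are complete. In that case, all agents know $y_{k-1}$ and $\tau_k$ when $I_k$ starts, and they know $x_{\tau_k}$ when $I_{k+1}$ ends. At most $3+2M$ blocks are not good.

**Lemma 5 (Hellinger Lipschitz bound).** For all $t$ and all $x,y\in\mathcal X$,
$$\sum_a(x_a+\delta)\big(v_{t,a}(x)-v_{t,a}(y)\big)^2\le12\,\bar c^{\,2}d^2(x,y).$$

*Proof.* For $p\in\mathbb R_+^{\mathcal V}$, let
$$J(p)=-\int_0^1ze^{z-1}\nabla^2P(zp)\,dz$$
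be the negative Jacobian of $v$. By Lemma 1 and $\int_0^1ze^{z-1}dz=1/e$, this matrix is symmetric with entries in $[0,\bar c/e]$. The function $z\mapsto\partial_aP(zp)$ is nonincreasing with values in $[0,\bar c]$, and $ze^{z-1}\le1$. Hence
$$\sum_bJ_{ab}(p)\,p_b=\int_0^1ze^{z-1}\Big(-\frac d{dz}\partial_aP(zp)\Big)dz\le\bar c.$$
Since $n\delta=1$, it follows that $\sum_bJ_{ab}(p)(p_b+\delta)\le(1+1/e)\bar c$.

Let $Q(p)=\operatorname{diag}(\sqrt{p+\delta})$. The symmetric matrix $QJQ$ is similar to the nonnegative matrix $JQ^2$, whose row sums we have just bounded. Thus $\|QJQ\|_2\le(1+1/e)\bar c$.

Now put $w=\sqrt{x+\delta}-\sqrt{y+\delta}$. For $s\in[0,1]$, define $p(s)\ge0$ by $\sqrt{p(s)+\delta}=\sqrt{y+\delta}+sw$, so that $p'(s)=2Q(p(s))w$. Let
$$\phi(s)=Q(p(s))\big(v(p(s))-v(y)\big).$$
Then $\phi(0)=0$ and
$$\phi'(s)=\operatorname{diag}(w)\big(v(p(s))-v(y)\big)-2QJQ\,w,$$
where $Q$ and $J$ are evaluated at $p(s)$. Lemma 1 gives $\|v(p(s))-v(y)\|_\infty\le\kappa\bar c$. Therefore
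$$\|\phi(1)\|_2\le\big(\kappa+2(1+1/e)\big)\bar c\,\|w\|_2=(3+1/e)\,\bar c\,d(x,y).$$
The claim follows because $(3+1/e)^2<12$. □

**Lemma 6 (Corrections).** For every $k$, $\|r_k\|_\infty\le4\bar cH$. Suppose that block $k$ is good, and write $\tau=\tau_k$,
$$\Delta_k=v_\tau(x_\tau)-v_\tau(y_{k-1}),\qquad d_k=d(x_\tau,y_{k-1}).$$
Let $\mathbb E_k$ denote expectation given $y_{k-1}$, $(x_t)_{t\in I_k}$ and $\tau$. Then
$$\mathbb E_k\langle H\Delta_k-r_k,\,u_\tau-x_\tau\rangle\le4\nu\bar cH\,d_k^2,\tag{11}$$
$$\mathbb E_k\sum_a(x_{\tau,a}+\delta)\,r_{k,a}^2\le40\nu\bar c^{\,2}H^2d_k^2+10NH.\tag{12}$$

*Proof.* Under either form of access, each entry of each summand in (5) lies in $[-\kappa\bar c,\,2e\kappa\bar c]$. This remains true when missing data are replaced. Since $2e\kappa<4$, the first claim follows.

Let $k$ be good, and write $x=x_\tau$ and $y=y_{k-1}$. The samples in (5) do not influence the policies in $I_k$, so the summands remain independent under $\mathbb E_k$. Each has variance at most $((2e+1)\kappa\bar c)^2/4\le5$. Hence $r_{k,a}$ has conditional variance at most $5H$, and
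$$\mathbb E_k\,r_k=H(\Delta_k-\beta),\qquad \beta=v_\tau(x)-\mathbb E_k\,\hat v^{(1)}.$$
With retained oracles, $\beta=0$. With expiring oracles, we claim that
$$0\le\beta_a\le\min\{\bar c,\ 4\bar c\,d_k^2\}.\tag{13}$$

We have $\sum_b(y_b+\delta-x_b)=1$. Thus, given $z$, the weight $W$ is the likelihood ratio of independent $\mathrm{Poisson}(zx_b)$ counts with respect to the law of $\xi$. The support of such counts is distributed as $R(zx)$. Consequently,
$$\beta_a=\kappa\,\mathbb E_k\big[h_\tau(a\mid\operatorname{supp}\xi)\,(W-2e)_+\big]\in[0,\bar c].$$
Let $W'=\prod_b\big((x_b+\delta)/(y_b+\delta)\big)^{\xi_b}$, so that $W\le eW'$. Because $x+\delta$ and $y+\delta$ have equal mass, the Poisson generating function gives
$$\mathbb E_k[W'\mid z]=1,\qquad \mathbb E_k[\sqrt{W'}\mid z]=e^{-zd_k^2/2}.$$
It follows that $\mathbb E_k(\sqrt{W'}-1)^2\le d_k^2$. The identity $2(\sqrt s-1)^2-(s-2)=(\sqrt s-2)^2$ shows that $(s-2)_+\le2(\sqrt s-1)^2$ for $s\ge0$. Hence
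$$\beta_a\le\kappa\bar c\,e\,\mathbb E_k(W'-2)_+\le2e\kappa\bar c\,d_k^2,$$
which proves (13).

The left side of (11) equals $H\langle\beta,u_\tau-x\rangle\le HN\|\beta\|_\infty$, and (11) follows. For (12), use
$$\mathbb E_k\,r_{k,a}^2\le2H^2\Delta_{k,a}^2+2H^2\beta_a^2+5H$$
and $\sum_a(x_a+\delta)=N+1\le2N$. By Lemma 5, the first term contributes at most $24\bar c^{\,2}H^2d_k^2$. The second contributes zero with retained oracles, and at most $16N\bar c^{\,2}H^2d_k^2$ with expiring oracles by (13). The third contributes at most $10NH$. □

Define
$$X_k=d^2(y_{k+1},y_k),\qquad Y_k=\frac1H\sum_{t\in I_k}d^2(x_t,y_k),\qquad X=\sum_{k=1}^KX_k,\qquad Y=\sum_{k=1}^KY_k.$$

**Lemma 7 (Pathwise inequality).** Under the conditions of Theorem 1, every realization satisfies
$$\eta\sum_{t=1}^T\langle g_t,u_t-x_t\rangle+\eta\sum_{k=2}^{K-2}\langle r_k,u_{\tau_k}-y_{k+2}\rangle\le(2N+5C_T)\Lambda+\eta^2NT-\frac X2-\frac Y4.\tag{14}$$

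*Proof.* The inner products, $X_k$ and $Y_k$ are all sums over agents. We fix one agent and omit its index. Let $s_k$ be the number of $t\in I_k$ with $u_{t+1}\ne u_t$. Let $\bar u_k$ be the comparator in the first round of $I_k$, and let $\bar u_{K+1}=u_T$. By Lemma 6 and the condition on $\eta$,
$$\eta\,|\langle r_k,p-q\rangle|\le8\eta\bar cH\le\tfrac14\qquad\text{for all }p,q\in\mathcal X_i.\tag{15}$$

*One round.* The entries of $g_t$ lie in $[0,1]$. With $\rho=\|x_t^+-x_t\|_1$, Lemma 3(a) gives
$$\eta\langle g_t,x_t^+-x_t\rangle-\tfrac14\mathcal D(x_t^+,x_t)\le\frac{\eta\rho}2-\frac{\rho^2}{16}\le\eta^2.$$
Apply Lemma 3(c) to (7) and drop the term $-\frac1{4H}\mathcal D(q,x_t^+)$. For $t\in I_k$ and every $q\in\mathcal X_i$, we obtain
$$\eta\langle g_t,q-x_t\rangle\le\tfrac14\big[\mathcal D(q,x_t)-\mathcal D(q,x_t^+)\big]+\tfrac1{4H}\big[\mathcal D(q,y_k)-\mathcal D(x_t^+,y_k)\big]+\eta^2.\tag{16}$$
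The first policy in $I_k$ is $y_k$, and each later one is $x_{t-1}^+$. Hence $\frac1H\sum_{t\in I_k}\mathcal D(x_t^+,y_k)\ge Y_k$.

*One block.* We claim that
$$\begin{aligned}&\eta\sum_{t\in I_k}\langle g_t,u_t-x_t\rangle+\eta\langle r_{k-1},\bar u_k-y_{k+1}\rangle\\&\quad\le\mathcal D(\bar u_k,y_k)-\mathcal D(\bar u_{k+1},y_{k+1})-\frac{X_k}2-\frac{Y_k}4+\eta^2|I_k|+\frac92\Lambda s_k.\end{aligned}\tag{17}$$

Suppose that $s_k=0$, so $u_t=\bar u_k=\bar u_{k+1}$ on $I_k$. Summing (16) with $q=y_{k+1}$ gives
$$\eta\sum_{t\in I_k}\langle g_t,y_{k+1}-x_t\rangle\le\tfrac12\mathcal D(y_{k+1},y_k)-\frac{Y_k}4+\eta^2|I_k|.$$
Lemma 3(c) applied to (8) gives
$$\eta\Big\langle\sum_{t\in I_k}g_t+r_{k-1},\,\bar u_k-y_{k+1}\Big\rangle\le\mathcal D(\bar u_k,y_k)-\mathcal D(\bar u_k,y_{k+1})-\mathcal D(y_{k+1},y_k).$$
Adding these inequalities and using $\mathcal D\ge d^2$ proves (17).

Suppose that $s_k\ge1$, and sum (16) with $q=u_t$. By Lemma 3(a) and (b), the first brackets contribute at most $(2+s_k)\Lambda/4$. The terms $\mathcal D(u_t,y_k)/(4H)$ contribute at most $\Lambda/2$. Together with (15), this bounds the left side of (17) by
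$$\Big(1+\frac{s_k}4\Big)\Lambda+\frac14-\frac{Y_k}4+\eta^2|I_k|.$$
The first three terms on the right side of (17) sum to at least $-2\Lambda-1$. Since $\Lambda\ge1$ and $s_k\ge1$, we have $(3+s_k/4)\Lambda+5/4\le\frac92\Lambda s_k$. Thus (17) holds in this case too.

*Summation.* Sum (17) over $k$. The divergences telescope to at most $2\Lambda$. Replace $\bar u_{k+1}$ by $u_{\tau_k}$ in the term containing $r_k$. By (15), this costs at most $s_k/4$, since the two vertices agree when $s_k=0$. Finally, sum over agents and recall that there are at most $C_T$ changes in total. □

**Proof of Theorem 1.** Lemma 2 gives
$$\mathbb E[\mathrm{Reg}(T;U)]\le\mathbb E\sum_t\langle v_t(x_t),u_t-x_t\rangle.$$
Define
$$E_k=\mathbb E\Big[\sum_{t\in I_k}\langle v_t(x_t)-g_t,u_t-x_t\rangle-\langle r_k,u_{\tau_k}-y_{k+2}\rangle\Big],$$
where the last inner product is omitted unless $2\le k\le K-2$. By Lemma 7,
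$$\eta\,\mathbb E[\mathrm{Reg}(T;U)]\le(2N+5C_T)\Lambda+\eta^2NT-\tfrac12\mathbb EX-\tfrac14\mathbb EY+\eta\sum_{k=1}^KE_k.\tag{18}$$

*Blocks that are not good.* We have $\|v_t(x_t)-g_t\|_\infty\le\bar c$ and $\|r_k\|_\infty\le4\bar cH$, and the $\ell_1$-diameter of $\mathcal X$ is at most $2N$. Hence $E_k\le10\bar cNH$.

*Good blocks.* Given the past, $g_t$ has mean $v_t(y_{k-1})$. The draw $\tau=\tau_k$ first affects an iterate through $y_{k+2}$. It is therefore uniform on $I_k$ and independent of $y_{k-1}$, $y_k$ and $(x_t)_{t\in I_k}$. It follows that
$$\mathbb E\sum_{t\in I_k}\langle v_t(x_t)-g_t,u_t-x_t\rangle=H\,\mathbb E\langle\Delta_k,u_\tau-x_\tau\rangle,\qquad \mathbb E\,d^2(x_\tau,y_k)=\mathbb EY_k.$$
The first identity gives
$$E_k=\mathbb E\langle H\Delta_k-r_k,u_\tau-x_\tau\rangle+\mathbb E\langle r_k,y_{k+2}-x_\tau\rangle.$$
Let $\varepsilon=\eta\nu\bar cH\le1/250$. Bound the first term by (11). For the second, apply Lemma 3(d) pathwise with $g=\eta r_k$, and then use (12). This yields
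$$\eta E_k\le(4\varepsilon+1000\varepsilon^2)\,\mathbb E\,d_k^2+\big(\tfrac1{25}+4\varepsilon\big)\mathbb E\,d^2(x_\tau,y_{k+2})+250\,\eta^2NH.$$
The two coefficients are at most $0.032$ and $0.056$. By the triangle inequality,
$$\mathbb E\,d_k^2\le2\,\mathbb E[Y_k+X_{k-1}],\qquad \mathbb E\,d^2(x_\tau,y_{k+2})\le3\,\mathbb E[Y_k+X_k+X_{k+1}].$$
Good blocks have length exactly $H$, so summing over them gives
$$\eta\sum_{k\text{ good}}E_k\le0.4\,\mathbb EX+0.232\,\mathbb EY+250\,\eta^2NT.$$
The negative terms in (18) absorb the first two terms. Adding the contribution of the at most $3+2M$ other blocks and dividing by $\eta$ proves (9). □

## C Proof of Theorem 2

In each part we construct a random instance that is independent of the algorithm. A bound on the average over instances then holds for some fixed instance. Let
$$L=1+\lfloor C/(2N)\rfloor\ge\frac{N+C}{3N}.$$
A comparator that is constant on each of at most $L$ intervals covering the horizon has $C_T\le2N(L-1)\le C$.

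**The network.** In rounds divisible by $B$, the graph is the directed cycle $1\to2\to\dots\to N\to1$. In all other rounds it has no edges. This sequence is $B$-strongly connected.

**Part (a).** Let $m=\lfloor N/90\rfloor\ge2$. Form the $m$ teams $\{s,s+m,\dots,s+89m\}$ for $1\le s\le m$. Each team has 90 members, and the directed distance between any two teammates is at least $m$. Starting from round 1, run $L$ consecutive phases of $(m-1)B$ rounds each, truncated at round $T$. After the last phase, set $f_t\equiv0$ and keep the last optimal set.

*Objectives.* Each team has its own 99 resources. Label 99 actions of each team member $i$ as $(i,j)$, one for each resource $j$ of its team. All other actions have zero marginal gain everywhere.

Independently for each team and phase, draw a uniformly random injection $\pi$ from the team to its resources. Let $Z$ be the set of nine unused resources, and let $S_i=Z\cup\{\pi(i)\}$. During the phase, the utility is the sum over teams of
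$$f^{\mathrm{team}}(A)=\frac12\sum_{(i,j)\in A}\big(1-\bar c+\bar c\,\mathbf 1[j\in S_i]\big)+\frac{\bar c}2\,\big|\{j:(i,j)\in A\text{ for some }i\}\big|,$$
where $i$ ranges over the team.

This is a nonnegative modular function plus a coverage function. A labeled action has singleton value in $[\frac12,\frac{1+\bar c}2]$, and its marginal gain falls below that value by at most $\bar c/2$. So Assumption 1 holds. The actions $(i,\pi(i))$ earn $45(1+\bar c)$ per team. This is optimal because it equals the sum of the largest singleton values.

*What an agent knows.* Within a phase, agent $i$'s entire oracle is determined by $S_i$. A phase contains at most $m-1$ rounds with edges, so nothing that a teammate observes in the phase reaches $i$ during the phase. Each action of $i$ is therefore a function of $S_i$, the algorithm's randomness, earlier phases, and the draws of other teams. Given these, $\pi(i)$ is uniform on the ten elements of $S_i$. Hence
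$$\Pr\big[a_{t,i}=(i,\pi(i))\big]\le\tfrac1{10}.$$

*What a team earns.* The number of covered resources is at most 9 plus the number of members who choose a resource outside $Z$. Moreover,
$$\mathbf 1[j\in S_i]+\mathbf 1[j\notin Z]=1+\mathbf 1[j=\pi(i)].$$
It follows that
$$2f^{\mathrm{team}}(A_t)\le90+9\bar c+\bar c\,\big|\{i:a_{t,i}=(i,\pi(i))\}\big|,$$
and so $\mathbb Ef^{\mathrm{team}}(A_t)\le45+9\bar c$.

*Regret.* The alternating series for $\alpha$ gives $\alpha\ge1-\frac{\bar c}2+\frac{\bar c^2}6-\frac{\bar c^3}{24}$. Thus
$$\alpha(1+\bar c)\ge1+\bar c\Big(\frac12-\frac{\bar c}3+\frac{\bar c^2}8-\frac{\bar c^3}{24}\Big)\ge1+\frac{\bar c}4,$$
because the expression in parentheses decreases to $1/4$ on $[0,1]$. In every round of a phase, each team therefore incurs expected $\alpha$-regret at least $45\bar c/4-9\bar c\ge2\bar c$. Using $m\ge N/135$ and $m-1\ge N/270$, we obtain
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\ge2\bar c\,m\min\{L(m-1)B,\,T\}\ge\frac{\bar c}{54675}\min\{NB(N+C),\,NT\}.$$

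**Part (b).** Let $L'=\min\{L,T\}$. Since $C\le NT$, we still have $L'\ge(N+C)/(3N)$. Split the horizon into $L'$ intervals, each of length at least $T/(2L')$.

Fix two actions for each agent. In each round, an independent fair coin gives one of them weight 1 and the other weight 0. All other actions have weight 0. Let $f_t$ be the resulting modular function, so $c_t=0$. Any algorithm earns at most $1/2$ per agent and round in expectation.

On each interval, let the comparator use each agent's better action. A sum $\Sigma$ of $l$ independent random signs satisfies
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\sqrt{l/3}$$
by Hölder's inequality. On an interval of length $l$, the comparator thus earns at least $l/2+\frac12\sqrt{l/3}$ per agent in expectation. The expected regret is at least
$$\frac{NL'}2\sqrt{\frac T{6L'}}=N\sqrt{\frac{L'T}{24}}\ge\sqrt{\frac{NT(N+C)}{72}}\ge\frac19\sqrt{NT(N+C)}.\qquad\square$$

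## D Proofs of Corollaries 1 and 2

Let $\Gamma=(2N+5C)\Lambda\le5(N+C)\Lambda$. For any $H$, the step size formula in Corollary 1 gives
$$\frac\Gamma\eta+251\,\eta NT\le2\sqrt{251\,\Gamma NT}+250\,\nu\bar cH\,\Gamma.$$
Theorem 1 then yields
$$\mathbb E[\mathrm{Reg}(T;U)]\le71\sqrt{NT(N+C)\Lambda}+1250\,\nu\bar cH(N+C)\Lambda+10\bar cNH(3+2M).\tag{19}$$

**Corollary 1.** For $H=(N-1)B$, Lemma 4 gives $M=0$. Since $30\bar cNH\le30\,\nu\bar cH(N+C)\Lambda$ and $H\le NB$, (19) implies (10). □

**Corollary 2.** The lower bound follows from Theorem 2, because the larger of two numbers is at least their average.

For the upper bound, an agent can tabulate an expiring oracle during its round, so we may take $\nu=1$. If $NB(N+C)\le NT$, apply Corollary 1. Otherwise, apply (19) with $H=1$ and $M\le T$. Since $N+C\le2NT$, the last two terms of (19) are then $O(\bar cNT\Lambda)$. In both cases, the regret is $O(\mathfrak R\log n)$. □
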